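# The price of a variance assumption for regularization methods under the small ball property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimator

$$\hat t_\lambda\in\operatorname*{argmin}_{t}\Big(\frac1N\sum_{i=1}^N\big(Y_i-\langle X_i,t\rangle\big)^2+\lambda\Psi(t)\Big),$$

where $\Psi$ is a norm, in a linear model with a small ball design and independent centered noise. Lecué and Mendelson bound its error using the Rademacher complexity of the unit ball of $\Psi$ and the Lorentz norm $L_{2,1}$ of the noise. We determine the order of the factor that is lost, in the worst case and at a fixed confidence level, when this norm is replaced by the standard deviation. It is $\min\{\sqrt{\log N},(d/\log d)^{1/6}\}$ for arbitrary norms on $\mathbb R^d$, and $\min\{\sqrt{\log N},\sqrt{\log d/\log\log d}\}$ for the Lasso. For norms whose dual has a bounded type 2 constant it is $\sqrt{\log\log N}$. The lower bounds hold with constant probability for all $\lambda$ simultaneously.

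## 1 Introduction

Let $(X_i,Y_i)_{i=1}^N$ be independent copies of $(X,Y)$, where $X$ is a square integrable random vector in $\mathbb R^n$ and

$$Y=\langle X,t^*\rangle+\zeta .$$

The noise $\zeta$ is always centered and independent of $X$. For a norm $\Psi$ on $\mathbb R^n$ and $\lambda\ge0$, let $\hat t_\lambda$ be any minimizer of

$$t\mapsto\frac1N\sum_{i=1}^N\big(Y_i-\langle X_i,t\rangle\big)^2+\lambda\Psi(t).\tag{1.1}$$

**Assumption 1.1** *The design has the **small ball property**: for some $u_0,\beta_0>0$ and all $t\in\mathbb R^n$,*
$$P\big(|\langle X,t\rangle|\ge u_0\|\langle X,t\rangle\|_{L_2}\big)\ge\beta_0 .$$

Write $\rho=\Psi(t^*)$, and let $\Psi^*$ be the dual norm. With independent random signs $\varepsilon_i$, set

$$R_N=\max_{1\le k\le N}\mathbb E\,\Psi^*\Big(\frac1{\sqrt k}\sum_{i=1}^k\varepsilon_iX_i\Big),\qquad\|\zeta\|_{2,1}=\int_0^\infty\sqrt{P(|\zeta|>x)}\,dx .$$

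The analysis of Lecué and Mendelson [7, Theorem A, Proposition 3.1 and Section 4.2] gives, for a suitable $\lambda$ and a fixed confidence level,

$$\|\langle X,\hat t_\lambda-t^*\rangle\|_{L_2}^2\lesssim_{u_0,\beta_0}\|\zeta\|_{2,1}\frac{\rho R_N}{\sqrt N}+\frac{\rho^2R_N^2}{N}.\tag{1.2}$$

A later development of that work is [8]. The bound (1.2) covers every norm and every small ball design. However, it measures the noise by $\|\zeta\|_{2,1}$, which may be infinite when $\sigma^2=\mathbb E\zeta^2$ is finite. We ask how far (1.2) can be improved towards a bound in terms of $\sigma$.

The Lorentz norm enters through the multiplier inequality of Fernique and Pisier (cf. [4] and [18, Lemma 2.9.1]). Ledoux and Talagrand [10] proved that $L_{2,1}$ is the optimal condition for the multiplier central limit theorem to hold in all Banach spaces. That theorem concerns a limit in infinite dimension. It does not give the loss in a prescribed dimension, or say whether a well tuned estimator suffers from it.

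Other results use different complexity parameters. Han and Wellner [5] obtained sharp multiplier inequalities and least squares rates under entropy conditions. Mendelson [13, 14] bounded multiplier processes by Gaussian mean widths under subgaussian moment assumptions on $X$. Nemirovski's inequality (cf. [3]) needs only the variance of the noise, but it involves $\mathbb E\Psi^*(X)^2$, which $R_N$ does not control.

The answer to our question depends on the geometry of $\Psi$. Recall that a norm $\|\cdot\|$ has **type $p$ with constant $T$** if $\mathbb E\|\sum\varepsilon_ix_i\|\le T(\sum\|x_i\|^p)^{1/p}$ for all finite sequences $(x_i)$. For $N,d\ge16$ and $1\le p\le2$, we attach a number $\kappa$ to each of three classes.

| | Class of regularization functions | $\kappa$ |
|---|---|---|
| (a) | all norms on $\mathbb R^n$, $n\le d$ | $\min\{\sqrt{\log N},\ (d/\log d)^{1/6}\}$ |
| (b) | the $\ell_1^n$-norms, $n\le d$ | $\min\{\sqrt{\log N},\ \sqrt{\log d/\log\log d}\}$ |
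| (c) | $\Psi^*$ has type $p$ with constant $T$, any $n$ | $T\big(\sum_{1\le j\le\log N}j^{-p/2}\big)^{1/p}$ |

In (c), $\kappa/T$ has order $(\log N)^{1/p-1/2}$ for fixed $p<2$, and order $\sqrt{\log\log N}$ for $p=2$.

In the next definition, $c_0$ and $C_0$ are positive absolute constants fixed by the proofs.

**Definition 1.2** *A problem $(\Psi,X,\zeta,t^*)$ is **hard at level** $\nu>0$ if $X$ satisfies Assumption 1.1 with $(u_0,\beta_0)=(1/4,1/2)$, if $0<\rho R_N\le C_0\nu$, and if, with probability at least $c_0$,*

$$\|\langle X,\hat t_\lambda-t^*\rangle\|_{L_2}^2\ge c_0\,\nu\,\frac{\rho R_N}{\sqrt N}\quad\text{for every }\lambda\ge0\text{ and every minimizer }\hat t_\lambda .$$

The condition on $\rho R_N$ makes the second term of (1.2) smaller than this lower bound by a factor of order $\sqrt N$. Since all $\lambda$ are covered on one event, the lower bound also applies when $\lambda$ is chosen using the data and $t^*$.

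**Theorem A:** *Let $N,d\ge16$, $\sigma>0$, $1\le p\le 2$ and $T=4$. For each of the classes (a), (b), (c), there is a problem with $\Psi$ in that class and symmetric noise of variance $\sigma^2$ that is hard at level $\kappa\sigma$. In (a) and (c), $X$ is isotropic with independent coordinates. In (b), its coordinates have variance one.*

These examples are extremal.

**Theorem B:** *Let $N,d\ge16$, and let $\Psi$ belong to one of the three classes. Suppose that Assumption 1.1 holds, that $R_N>0$ and that $0<\sigma^2=\mathbb E\zeta^2<\infty$. For $0<\delta<1$, take $\lambda=C\kappa\sigma R_N/(\delta\sqrt N)$, where $C$ is a suitable absolute constant. Then, with probability at least $1-\delta-\exp(-\beta_0^2N/32)$, we have $\Psi(\hat t_\lambda-t^*)\le4\rho$ and*

$$\|\langle X,\hat t_\lambda-t^*\rangle\|_{L_2}^2\lesssim\frac1{u_0^2\beta_0^2}\Big(\frac{\kappa\sigma}{\delta}\,\frac{\rho R_N}{\sqrt N}+\frac{\rho^2R_N^2}{N}\Big).$$

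In (a), the dimension term is active only for very large samples. In (b), it is active as soon as $\log N\ge\log d/\log\log d$. In that range, our Lasso design has standardized columns and $R_N\lesssim\sqrt{\log d}$, as a Gaussian design would. Yet, with constant probability, its squared error is at least of order

$$\sigma\|t^*\|_1\frac{\log d}{\sqrt{N\log\log d}}\tag{1.3}$$

for every $\lambda$.

The noise in Theorem A depends on $N$ and $d$. The next result treats each noise distribution separately, and is a finite sample counterpart of [10] for the estimator. Let $\|\zeta\|_{2,1;N}$ be the integral defining $\|\zeta\|_{2,1}$, restricted to $\{x:P(|\zeta|>x)\ge1/N\}$.

**Theorem C:** *For every $N\ge16$, there are a norm $\Psi$ and an isotropic design $X$, in dimension $n\lesssim\log^6N$, with the following property. For every centered noise with $\|\zeta\|_{2,1;N}>0$, some $t^*$ makes the problem hard at level $\|\zeta\|_{2,1;N}$.*

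Since $\|\zeta\|_{2,1;N}$ increases to $\|\zeta\|_{2,1}$, there is no noise distribution for which the coefficient in (1.2) can be lowered by more than a constant factor, uniformly over sample sizes, designs and norms. A fixed number of moments on the design does not remove the loss either.

**Theorem D:** *There is an absolute constant $c>0$ such that the following holds. If $\sigma>0$ and $q$ is an even integer with $2\le q\le c\log N$, there is a problem with noise variance $\sigma^2$ that is hard at level $\sigma\sqrt{(\log N)/q}$. Its design is isotropic, has dimension $n\lesssim\sqrt N$, and satisfies $\|\langle X,t\rangle\|_{L_s}\lesssim\sqrt s\,\|t\|_2$ for all $t$ and $2\le s\le q$.*

We do not claim that the dependence on $q$ is optimal. Note also that our lower bounds concern the estimator (1.1) and the parameter $R_N$. They do not apply to other loss functions, or under the subgaussian moment hypotheses of [7, Theorems 4.2–4.4].

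The examples use a noise whose variance is spread evenly over $J$ scales. The design has one block of coordinates for each scale, and each block contains rare spikes. An unweighted sum of the $X_i$ feels the spikes of only a bounded number of blocks. The sum weighted by the noise feels all of them, and this gains a factor $\sqrt J$. To keep the Gaussian fluctuations small, each block needs about $J^2\log J$ coordinates. Thus $d\sim J^3\log J$, which explains the exponent $1/6$.

Sections 2 and 3 prove the multiplier inequalities behind Theorem B. Section 4 contains the construction. The four theorems are proved in Section 5.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\sim b$ if also $b\lesssim a$. The Euclidean norm is $|\cdot|$, and $G$ is a standard Gaussian vector. We set

$$\hat\Sigma=\frac1N\sum_{i=1}^NX_iX_i^\top,\qquad W=\frac1N\sum_{i=1}^N\zeta_iX_i .$$

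Symmetrization, contraction, Sudakov's minoration and the scalar inequalities of Bennett, Bernstein and Chernoff can be found in [2, 11].

## 2 The linear process under a variance assumption

In this section and the next, $\|\cdot\|=\Psi^*$ and $R=R_N>0$. The small ball property is not used.

**Theorem 2.1** *In each of the three classes, every $a\in\mathbb R^N$ satisfies*

$$\mathbb E\Big\|\sum_{i=1}^N\varepsilon_ia_iX_i\Big\|\lesssim\kappa\,|a|\,R .$$

We may assume that $a_1\ge\dots\ge a_N\ge0$ and $|a|=1$. By contraction, for $I\subset\{1,\dots,N\}$,

$$\mathbb E\Big\|\sum_{i\in I}\varepsilon_ia_iX_i\Big\|\le R\sqrt{|I|}\,\max_{i\in I}a_i.\tag{2.1}$$

We also use that $\mathbb E\max_i\|V_i\|\le\mathbb E\|\sum_iV_i\|$ for independent symmetric vectors $V_i$. This follows from Jensen's inequality in the signs.

**Lemma 2.2** *Let $\xi,\xi_1,\xi_2,\dots$ be iid and nonnegative, with $\mathbb E\max_{i\le k}\xi_i\le r\sqrt k$ for $1\le k\le M$. Then, for every $v>0$,*

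$$\mathbb E\,\xi\mathbf 1_{\{\xi>v\}}\le 6r^2/v+2r/\sqrt M .$$

**Proof.** Let $k\le M$ and $u=2r\sqrt k$, so that $P(\max_{i\le k}\xi_i\le u)\ge1/2$. Restricting to the events on which exactly one $\xi_i$ exceeds $u$ gives $r\sqrt k\ge(k/2)\,\mathbb E\xi\mathbf 1_{\{\xi>u\}}$. If $v\ge2r$, take $k=\min(M,\lfloor v^2/4r^2\rfloor)$. Otherwise use $\mathbb E\xi\le r$. ■

Apply the lemma to $\|X\|$. Since $\sum a_i\le\sqrt N$, we get for every $K\ge1$

$$\sum_{i=1}^N\mathbb E\,a_i\|X_i\|\mathbf 1_{\{a_i\|X_i\|>R/K\}}\le8KR.\tag{2.2}$$

**Proof of Theorem 2.1 for class (c).** Let $J=1+\lfloor\log_2N\rfloor$. For $0\le j<J$, put

$$V_j=\sum_{2^j\le i<2^{j+1},\ i\le N}\varepsilon_ia_iX_i,\qquad c_j=2^{j/2}a_{2^j}.$$

Monotonicity of $a$ gives $\sum c_j^2\le2$. By contraction, a sum of $k\le\lfloor N/2^j\rfloor$ independent copies of $V_j$ has expected norm at most $c_jR\sqrt k$. Lemma 2.2 therefore yields, for $0<v\le R$,

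$$\sum_j\mathbb E\|V_j\|\mathbf 1_{\{\|V_j\|>v\}}\lesssim\frac{R^2}v+R\sum_j\sqrt{2^j/N}\lesssim\frac{R^2}v.\tag{2.3}$$

Let $S$ be the least integer with $4^S\ge J$. We split the sequence $(\|V_j\|)_j$ into three parts.

- The entries not exceeding $2^{-S}R$ have $\ell_p$-norm at most $RJ^{1/p-1/2}$.
- The entries above $R$ have expected sum $\lesssim R$, by (2.3).
- For $1\le s\le S$, the $p$-th powers of the entries in $(2^{-s}R,2^{1-s}R]$ have expected sum $\lesssim R^p2^{s(2-p)}$, again by (2.3).

The $V_j$ are independent and symmetric, so

$$\mathbb E\Big\|\sum_jV_j\Big\|\le T\,\mathbb E\Big(\sum_j\|V_j\|^p\Big)^{1/p}\lesssim TR\Big(\sum_{s=0}^S4^{s(1-p/2)}\Big)^{1/p}\lesssim TR\Big(\sum_{j\le\log N}j^{-p/2}\Big)^{1/p}.\qquad■$$

Every norm has type 1 with constant 1. This proves the bound $\sqrt{\log N}$ in classes (a) and (b).

## 3 Regularization functions on $\mathbb R^d$

The parameter $R$ does not control the covariance of $X$, but it does control $\hat\Sigma$. Let $g_i$ be independent standard Gaussian variables. Writing $|g_i|=\int_0^\infty\mathbf 1_{\{|g_i|>x\}}dx$ and using the definition of $R$, we obtain

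$$\mathbb E\|\hat\Sigma^{1/2}G\|=\mathbb E\Big\|\frac1{\sqrt N}\sum_ig_iX_i\Big\|\le\|g_1\|_{2,1}R\lesssim R.\tag{3.1}$$

We shall therefore condition on the sample. Independence is restored by a variant of Hoeffding's comparison between sampling with and without replacement.

**Lemma 3.1** *Let $I_1,\dots,I_N$ be iid uniform on $\{1,\dots,N\}$, independent of the sample and of the signs. For measurable vector-valued functions $f_i$,*

$$\mathbb E\Big\|\sum_i\varepsilon_if_i(X_i,\hat\Sigma)\Big\|\le e\,\mathbb E\Big\|\sum_i\varepsilon_if_i(X_{I_i},\hat\Sigma)\Big\|.$$

**Proof.** Let $U$ be the set of $i$ whose value $I_i$ occurs only once. Choose a permutation $\pi$ uniformly among those that agree with $I$ on $U$. Given $U$, the restriction of $I$ to $U$ is a uniform injection. Hence $\pi$ is uniform and independent of $U$. Also $P(i\in U)=(1-1/N)^{N-1}\ge1/e$ for every $i$.

Apply Jensen's inequality first to the signs outside $U$, and then to $U$. This gives

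$$\mathbb E\Big\|\sum_i\varepsilon_if_i(X_{I_i},\hat\Sigma)\Big\|\ge\mathbb E\Big\|\sum_{i\in U}\varepsilon_if_i(X_{\pi(i)},\hat\Sigma)\Big\|\ge\frac1e\,\mathbb E\Big\|\sum_i\varepsilon_if_i(X_{\pi(i)},\hat\Sigma)\Big\|.$$

Permuting the sample changes neither its distribution nor $\hat\Sigma$. ■

### 3.1 Arbitrary norms

We need two known results.

- *Matrix Chernoff inequality* [16, Theorem 1.1]. Let $A_i$ be independent positive semidefinite matrices of size at most $d$, with $\|A_i\|_{op}\le L$ and $\sum\mathbb EA_i\preceq I$. Then $P(\|\sum A_i\|_{op}\ge x)\le d(e/x)^{x/L}$ for $x\ge e$.
- *Talagrand's comparison theorem* [15, Chapter 2]. Let $V$ be a symmetric random vector with $P(|\langle V,t\rangle|>L\sqrt u)\le3e^{-u}$ for all unit $t$ and $u\ge1$. Then $\mathbb E\,\phi(V)\lesssim L\,\mathbb E\,\phi(G)$ for every seminorm $\phi$.

**Lemma 3.2** *Let $d\ge16$, $n\le d$ and $\theta\ge d^{1/6}$. Let $Z_i$ be independent symmetric vectors in $\mathbb R^n$, with $|Z_i|\le\theta$ and $\sum\mathbb EZ_iZ_i^\top\preceq I$. Then, for every seminorm $\phi$,*

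$$\mathbb E\,\phi\Big(\sum_iZ_i\Big)\lesssim\frac\theta{\sqrt{\log\theta}}\,\mathbb E\,\phi(G).$$

**Proof.** Let $\Omega=\{\|\sum Z_iZ_i^\top\|_{op}\le6\theta^2\}$. The matrix Chernoff inequality gives $P(\Omega^c)\le d\theta^{-12}\le1/d$. We have $\phi(y)\lesssim|y|\,\mathbb E\phi(G)$ for all $y$, and $\mathbb E|\sum Z_i|^2\le d$. By Cauchy–Schwarz, the contribution of $\Omega^c$ is $\lesssim\mathbb E\phi(G)$.

Fix a unit vector $t$ and $u\ge1$. Put $z_i=\langle Z_i,t\rangle$ and $b=\sqrt{\theta/u}$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$\Big|\sum_iz_i\mathbf 1_{\{|z_i|\le b\}}\Big|\le\sqrt{2u}+\sqrt{\theta u}.$$

The number $M$ of indices with $|z_i|>b$ has mean at most $u/\theta$. For $x=2u/\log\theta$, Chernoff's inequality gives

$$P(M\ge x)\le\Big(\frac{e\log\theta}{2\theta}\Big)^x\le\theta^{-x/2}=e^{-u}.$$

On $\Omega\cap\{M<x\}$, Cauchy–Schwarz gives

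$$\sum_i|z_i|\mathbf 1_{\{|z_i|>b\}}\le\sqrt{6\theta^2M}\le\theta\sqrt{12u/\log\theta}.$$

So the symmetric vector $V=\mathbf 1_\Omega\sum Z_i$ satisfies the hypothesis of Talagrand's theorem with $L\sim\theta/\sqrt{\log\theta}$. ■

**Proof of Theorem 2.1 for class (a).** Put $K=(d/\log d)^{1/6}$ and $\theta=K\sqrt{\log d}\ge d^{1/6}$. We split the sum into three parts, each of expected norm $\lesssim KR$.

*Scales carrying much of the weight.* For $j\ge0$, let $D_j=\{i:2^{-j-1}<a_i\le2^{-j}\}$ and $c_j=2^{-j}\sqrt{|D_j|}$. Then $\sum c_j^2\le4$. By (2.1), the sets $D_j$ with $c_j>1/K$ contribute at most

$$R\sum_{j:\,c_j>1/K}c_j\le4KR .$$

Let $D$ be the union of the remaining sets. Each of them satisfies $|D_j|\le4^j/K^2$.

*Terms with high leverage.* Let $x_i=\hat\Sigma^{-1/2}X_i$, the inverse being taken on the range of $\hat\Sigma$. Then $X_i=\hat\Sigma^{1/2}x_i$ and $N^{-1}\sum x_ix_i^\top\preceq I$. The $x_i$ are identically distributed, so $\mathbb E|x_1|^2\le d$. The set $D'=\{i\in D:a_i|x_i|>\theta\}$ therefore satisfies

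$$\mathbb E|D'|\le\frac1{K^2}\sum_{j\ge0}4^jP(|x_1|>2^j\theta)\le\frac{4d}{3K^2\theta^2}=\frac43K^2 .$$

By (2.2),

$$\mathbb E\sum_{i\in D'}a_i\|X_i\|\le\frac RK\,\mathbb E|D'|+8KR\lesssim KR .$$

*The remaining terms.* Apply Lemma 3.1 to the sum over $D\setminus D'$. Given the sample, the vectors

$$Z_i=\varepsilon_ia_ix_{I_i}\mathbf 1_{\{a_i|x_{I_i}|\le\theta\}},\qquad i\in D,$$

satisfy the hypotheses of Lemma 3.2. Take $\phi(y)=\|\hat\Sigma^{1/2}y\|$, and note that $\theta/\sqrt{\log\theta}\lesssim K$. Integrating over the sample and using (3.1) bounds this part by a constant times $KR$. ■

### 3.2 $\ell_1$-regularization

**Proof of Theorem 2.1 for class (b).** Here $\|\cdot\|=\|\cdot\|_\infty$. Put $K=\sqrt{\log d/\log\log d}$. By (2.2) and Lemma 3.1, it suffices to bound $\mathbb E\|Z\|_\infty$, where

$$Z=\sum_i\varepsilon_ia_iX_{I_i}\mathbf 1_{\{a_i\|X_{I_i}\|_\infty\le R/K\}} .$$

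Condition on the sample, and let $w=R+\mathbb E_G\|\hat\Sigma^{1/2}G\|_\infty$. The summands of $Z$ are independent and symmetric, and the covariance of $Z$ is at most $\hat\Sigma$.

Let $b=Cw/K$, for a large absolute constant $C\ge2$. By Sudakov's minoration, there is a set $\mathcal N$ of at most $e^{K^2}$ coordinates such that every coordinate $l$ has some $l'\in\mathcal N$ with $|\hat\Sigma^{1/2}(e_l-e_{l'})|\le b$.

Each coordinate $Z(l)$ has variance $\lesssim w^2$ and summands bounded by $w/K$. Bernstein's maximal inequality gives $\mathbb E\max_{l\in\mathcal N}|Z(l)|\lesssim wK$.

Each difference $\Delta_l=Z(l)-Z(l')$ has variance at most $b^2$ and summands bounded by $b$. Bennett's bound on the Laplace transform gives $\mathbb E\exp(\pm s\Delta_l/b)\le\exp(e^s)$ for $s>0$. With $s=\log\log d$,

$$\mathbb E\max_l|\Delta_l|\le b\,\frac{\log(2d)+\log d}{\log\log d}\lesssim wK .$$

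Finally, $\mathbb Ew\lesssim R$ by (3.1). ■

## 4 Construction of the design and of the regularization function

The construction has the following parameters: exponents $p\in[1,2]$ and $r\in\{4,\infty\}$, a finite nonempty set $\mathcal J$ of positive integers, and, for $j\in\mathcal J$, a block size $m_j$ and a weight $w_j$. The dimension is $n=1+\sum_jm_j$. Put $\gamma(m)=m^{1/4}$ if $r=4$, and $\gamma(m)=\sqrt{\log(2m)}$ if $r=\infty$.

**Assumption 4.1** *For every $j\in\mathcal J$, $w_j\ge m_j^{-1/2}$ and $4^j\le N\min(4,m_j)$. Moreover,*

$$\sum_jw_j\gamma(m_j)\lesssim1,\qquad\sum_j4^{-j}w_j^{-4}\lesssim1,\qquad n\lesssim\sqrt N .$$

This assumption is in force throughout the section. Write $x\in\mathbb R^n$ as $(x_0,x')$, where $x'=(x^{(j)})_{j\in\mathcal J}$ and $x^{(j)}\in\mathbb R^{m_j}$. We define $\Psi$ through its dual:

$$\Psi^*(x)=\max\big(A|x_0|,\ \Phi(x')\big),\qquad\Phi(x')=\Big(\sum_j\big(w_j\|x^{(j)}\|_r\big)^p\Big)^{1/p},\qquad A=\Big(\sum_jw_j^2\Big)^{1/2}.$$

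Thus $\Psi(t)=|t_0|/A+\Phi^*(t')$. By Cauchy–Schwarz and Assumption 4.1,

$$\Phi(x')\le A|x'|,\qquad N^{-1/2}\lesssim1/n\le A^2\lesssim1.\tag{4.1}$$

The coordinates of $X$ are independent, and coordinate $0$ is standard Gaussian. Put

$$\alpha_j=\frac{4^j}{m_jN}\le1,\qquad b_j=\frac{\sqrt N}{2^jw_j},\qquad v_j=\alpha_jb_j^2=\frac1{m_jw_j^2}\le1 .$$

Each coordinate in block $j$ is distributed as

$$\sqrt{1-v_j/2}\;g+b_j\eta/\sqrt2 ,$$

where $g$ is standard Gaussian, and $\eta\in\{0,\pm1\}$ is independent of $g$ and symmetric, with $P(\eta\ne0)=\alpha_j$. We call a nonzero $\eta$ a **spike**.

The vector $X$ is symmetric and isotropic. Each $\langle X,t\rangle$ has an independent Gaussian summand of variance at least $|t|^2/2$. Hence

$$P\big(|\langle X,t\rangle|\ge|t|/4\big)\ge P\big(|g|\ge\sqrt2/4\big)\ge1/2 ,$$

which is the small ball property required in Definition 1.2.

### 4.1 Unweighted sums

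**Lemma 4.2** *We have $R_N\lesssim1$ and $\mathbb E\|\hat\Sigma\|_{op}^2\lesssim1$.*

**Proof.** Fix $k\ge1$. We bound $\Psi^*$ by the sum of the contributions of the blocks. Coordinate $0$ and the Gaussian parts contribute $\lesssim A+\sum w_j\gamma(m_j)\lesssim1$ to $\mathbb E\Psi^*(k^{-1/2}\sum_{i\le k}X_i)$.

Consider the spikes in block $j$. Write $m=m_j$ and $\mu=km\alpha_j=k4^j/N$. Let $S\in\mathbb Z^m$ be the sum of the $k$ vectors of variables $\eta$ in this block. Their contribution is at most $\mu^{-1/2}\mathbb E\|S\|_r$. Counting spikes, computing fourth moments and applying Bernstein's inequality give, respectively,

$$\mathbb E\|S\|_r\le\mu,\qquad\mathbb E\|S\|_r\le\Big(\mu+\frac{3\mu^2}m\Big)^{1/4},\qquad\mathbb E\|S\|_\infty\lesssim\sqrt{\frac{\mu\log(2m)}m}+\log(2m).$$

Use the first bound if $\mu\le1$, the third if $r=\infty$ and $\mu>m$, and the second otherwise. In all cases,

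$$\mu^{-1/2}\,\mathbb E\|S\|_r\lesssim\min(\mu^{1/2},\mu^{-1/4})+m^{-1/2}\gamma(m).$$

As $j$ varies, $\mu$ runs through part of a geometric progression of ratio 4, so the first terms have a bounded sum. The second terms sum to at most $\sum w_j\gamma(m_j)$. Thus $R_N\lesssim1$.

Since the coordinates are independent and standardized, the Hilbert–Schmidt norm satisfies

$$\mathbb E\|\hat\Sigma-I\|_{HS}^2\lesssim\frac{n^2}N+\frac1N\sum_jm_j\alpha_jb_j^4=\frac{n^2}N+\sum_j4^{-j}w_j^{-4}\lesssim1.\qquad■$$

### 4.2 Sums weighted by the noise

Let $\xi_j=w_j\sqrt N\,\|W^{(j)}\|_r$, so that $\sqrt N\,\Phi(W')=(\sum_j\xi_j^p)^{1/p}$.

**Lemma 4.3** *Let $j\in\mathcal J$ and $s,y\ge0$. Let $H\subset[y,\infty)$ be a Borel set with $P(|\zeta|\in H)\ge4^{-j-s}$. Let $F$ be the event that some observation $i$ has both $|\zeta_i|\in H$ and a spike in block $j$. Then*

$$P\big(F\cap\{\xi_j\ge2^{-j}y/\sqrt2\}\big)\ge4^{-s}/12 .$$

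**Proof.** An observation has a spike in block $j$ with probability at least $1-\exp(-4^j/N)\ge4^j/(5N)$. Therefore $P(F)\ge1-\exp(-4^{-s}/5)\ge4^{-s}/6$.

On $F$, select the first spike that witnesses $F$, and condition on everything except its sign. For at least one of the two signs, the corresponding coordinate of $\sum\zeta_iX_i$ has absolute value at least $yb_j/\sqrt2$. It remains to note that $w_jb_j/\sqrt N=2^{-j}$. ■

We combine these events using the following fact. If $P(E_j)\ge\beta$ and $y_j\ge0$ for all $j$, then

$$P\Big(\sum_jy_j\mathbf 1_{E_j}\ge\frac\beta2\sum_jy_j\Big)\ge\frac\beta2.\tag{4.2}$$

Indeed, the random sum is at most $\sum y_j$ and has mean at least $\beta\sum y_j$. No independence is needed.

Let $\zeta_{\mathcal J}$ be the symmetric variable with

$$P\big(|\zeta_{\mathcal J}|=\sigma2^j/\sqrt{|\mathcal J|}\big)=4^{-j}\quad(j\in\mathcal J),$$

and equal to zero otherwise. Its variance is $\sigma^2$.

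**Proposition 4.4** *Each of the following inequalities holds with probability bounded below by a positive absolute constant.*

1. *If $p=1$ and $q_j\ge0$ satisfy $P(|\zeta|\ge q_j)\ge4^{-j}$ for $j\in\mathcal J$, then $\sqrt N\,\Phi(W')\gtrsim\sum_j2^{-j}q_j$. In particular, for $\zeta=\zeta_{\mathcal J}$, $\sqrt N\,\Phi(W')\gtrsim\sigma\sqrt{|\mathcal J|}$.*
2. *If $1\le p\le2$, $\mathcal J=\{1,\dots,L\}$ and $\zeta=\zeta_{\mathcal J}$, then $\sqrt N\,\Phi(W')\gtrsim\sigma(\sum_{j\le L}j^{-p/2})^{1/p}$.*

**Proof.** The first claim follows from Lemma 4.3 with $s=0$ and $H=[q_j,\infty)$, together with (4.2).

For the second, fix an integer $0\le s\le\log_4L$. Put $y_s=\sigma2^s/\sqrt{2L}$ and $\mu_s=L4^{-s}\ge1$. For $j\le L-s$, let $F_j$ be the event of Lemma 4.3 for $H=\{\sigma2^{j+s}/\sqrt L\}$. Let $M_s$ count the $j\le L-s$ for which $F_j$ occurs and $\xi_j\ge y_s$. Since $s\le L/2$, the lemma gives $\mathbb EM_s\ge\mu_s/24$.

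A union bound over the observations gives $P(F_j)\le4^{-s}$. For $j\ne j'$, the events $F_j$ and $F_{j'}$ prescribe different values of $|\zeta_i|$, so they must be witnessed by different observations. A union bound over pairs gives $P(F_j\cap F_{j'})\le16^{-s}$. Hence $\mathbb EM_s^2\le2\mu_s^2$. By the Paley–Zygmund inequality, $P(M_s\ge\mu_s/48)\gtrsim1$.

The $y_s$ form a geometric progression of ratio 2, so $\sum_sM_sy_s^p\le2\sum_j\xi_j^p$. Apply (4.2) to the events $\{M_s\ge\mu_s/48\}$. With probability $\gtrsim1$,

$$\sum_j\xi_j^p\gtrsim\sum_s\mu_sy_s^p\sim\sigma^p\sum_s(L4^{-s})^{1-p/2}\sim\sigma^p\sum_{j\le L}j^{-p/2}.\qquad■$$

### 4.3 A lower bound for every regularization parameter

A small $\lambda$ lets the estimator fit the noise, and a large one biases it. Bellec [1] studies these two effects for general convex penalties. Here coordinate $0$ lets us treat them together.

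**Proposition 4.5** *Suppose that $\nu>0$ and $P(\sqrt N\,\Phi(W')\ge c\nu)\ge c$ for an absolute constant $c>0$. Let $\tau=\nu/(A\sqrt N)$ and $t^*=\tau e_0$. Then, with probability $\gtrsim1$, every minimizer for every $\lambda\ge0$ satisfies $|\hat t_\lambda-t^*|\gtrsim\tau$. Moreover, the problem is hard at level $\nu$.*

**Proof.** Given the noise and the other coordinates of the design, $W_0$ is symmetric. By Lemma 4.2 and Markov's inequality, for a large absolute constant $C$ the event

$$\sqrt N\,\Phi(W')\ge c\nu,\qquad W_0\le0,\qquad\|\hat\Sigma\|_{op}\le C$$

has probability at least $c/4$. Work on this event. Fix $\lambda$ and a minimizer $\hat t$, and put $h=\hat t-t^*$.

If $\hat t_0\le0$, then $|h|\ge\tau$. Suppose that $\hat t_0>0$. The optimality condition for (1.1) is

$$z:=2(W-\hat\Sigma h)\in\lambda\,\partial\Psi(\hat t).$$

It implies that $Az_0=\lambda$ and $\Phi(z')\le\lambda$, so $\Phi(z')\le Az_0$. Using (4.1) and $W_0\le0$, we obtain

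$$\frac{c\nu}{\sqrt N}\le\Phi(W')\le\Phi\big((\hat\Sigma h)'\big)+AW_0-A(\hat\Sigma h)_0\le2AC|h|.$$

In both cases $|h|\gtrsim\tau$.

Finally, $\rho=\tau/A$, so $\tau^2=\nu\rho/\sqrt N\gtrsim\nu\rho R_N/\sqrt N$ by Lemma 4.2. By (4.1), $\rho R_N\lesssim\nu/(A^2\sqrt N)\lesssim\nu$. Since $X$ is isotropic, $\|\langle X,h\rangle\|_{L_2}=|h|$. ■

## 5 Proofs of the main theorems

### 5.1 Proof of Theorem A

**Class (a).** For an integer $J\ge1$ with $16^J\le N$, take

$$p=1,\quad r=\infty,\quad\mathcal J=\{J+1,\dots,2J\},\quad m_j=m=\lceil J^2\log(eJ)\rceil,\quad w_j=m^{-1/2}.\tag{5.1}$$

Assumption 4.1 holds, because

$$J\sqrt{\log(2m)/m}\lesssim1,\qquad4^{-J}m^2\lesssim1,\qquad1+Jm\lesssim4^J\le\sqrt N .$$

With $\zeta=\zeta_{\mathcal J}$, Propositions 4.4 and 4.5 give a problem that is hard at any prescribed level $\nu\sim\sigma\sqrt J$.

Choose the largest $J$ with $16^J\le N$ and $1+Jm\le d$. The value $J=1$ is allowed, and the largest one satisfies $J\sim\min\{\log N,(d/\log d)^{1/3}\}=\kappa^2$.

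**Class (b).** Keep the parameters (5.1), and consider the set of unit vectors

$$\mathcal A=\{e_0\}\cup\Big\{J^{-1/2}\sum_{j\in\mathcal J}s_je_{j,l_j}:\ s_j=\pm1,\ 1\le l_j\le m\Big\},$$

where $e_{j,l}$ is the $l$-th basis vector of block $j$. Since $A=\sqrt{J/m}$, we have $\max_{\omega\in\mathcal A}|\langle x,\omega\rangle|=\Psi^*(x)/A$. By duality,

$$A\Psi(t)=\min\Big\{\|\beta\|_1:\ t=\sum_{\omega\in\mathcal A}\beta_\omega\omega\Big\}.\tag{5.2}$$

Consider the Lasso with design $\tilde X=(\langle X,\omega\rangle)_{\omega\in\mathcal A}$. Let its target $\beta^*$ have coefficient $\tau$ on $e_0$ and zero elsewhere. The coordinates of $\tilde X$ have variance one, and $\tilde X$ inherits the small ball property.

By (5.2), the map $\beta\mapsto\sum\beta_\omega\omega$ sends every Lasso solution with parameter $\lambda$ to a minimizer of (1.1) with parameter $A\lambda$. It preserves the $L_2$ error. Also $\|\beta^*\|_1=A\rho$, and the complexity of the new design is $R_N/A$, so their product is unchanged. The Lasso problem is therefore hard at the same level.

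Choose the largest $J$ with $16^J\le N$ and $|\mathcal A|=1+(2m)^J\le d$. Then $J\sim\min\{\log N,\log d/\log\log d\}=\kappa^2$.

If $\log N\ge\log d/\log\log d$, then $1/A\sim\sqrt{\log d}$. The complexity is then $\lesssim\sqrt{\log d}$, and the squared error is $\gtrsim\tau^2=\|\beta^*\|_1\nu/(A\sqrt N)$. This proves (1.3).

**Class (c).** Let $L=\lceil\log_4N\rceil\ge2$, and take

$$r=4,\qquad\mathcal J=\{1,\dots,L\},\qquad m_j=j^5,\qquad w_j=j^{-5/2}.\tag{5.3}$$

We have $4^j\le N$ for $j<L$, while $4^L\le4N$ and $m_L\ge4$. The series $\sum j^{-5/4}$ and $\sum4^{-j}j^{10}$ converge, and $n\le1+L^6\lesssim\sqrt N$. So Assumption 4.1 holds.

By Khintchine's inequality, $\mathbb E\|\sum\varepsilon_ix_i\|_4^2\le3\sum\|x_i\|_4^2$. Hence $\mathbb E\|\sum\varepsilon_ix_i\|_4^p\le3^{p/2}\sum\|x_i\|_4^p$ for $p\le2$. Summing over blocks shows that an $\ell_p$-sum of $\ell_4$ spaces has type $p$ with constant $\sqrt3$. The norm $\Psi^*$ is within a factor 2 of such a sum, so its type $p$ constant is at most 4.

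Proposition 4.4(2) and Proposition 4.5 complete the proof. ■

### 5.2 Proof of Theorem B

Given Theorem 2.1, the argument follows the scheme of [7]. Symmetrize and condition on the noise to get

$$\mathbb E\Psi^*(W)\lesssim\frac{\kappa R_N}N\,\mathbb E\Big(\sum_i\zeta_i^2\Big)^{1/2}\le\frac{\kappa\sigma R_N}{\sqrt N}.$$

For a suitable $C$, we therefore have $\Psi^*(W)\le\lambda/4$ with probability at least $1-\delta$. On this event, put $h=\hat t_\lambda-t^*$ and compare the values of (1.1) at $\hat t_\lambda$ and $t^*$:

$$\langle\hat\Sigma h,h\rangle\le2\langle W,h\rangle+\lambda\big(\rho-\Psi(\hat t_\lambda)\big)\le2\lambda\rho-\frac\lambda2\Psi(h).$$

Thus $\Psi(h)\le4\rho$ and $\langle\hat\Sigma h,h\rangle\le2\lambda\rho$.

We use the small ball estimate of [6, 12], in the form given in [17, Proposition 5.1]. For $E\subset\mathbb R^n$ and $u,x>0$, with probability at least $1-e^{-x^2/2}$,

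$$\inf_{t\in E}\Big(\sum_i\langle X_i,t\rangle^2\Big)^{1/2}\ge u\sqrt N\inf_{t\in E}P\big(|\langle X,t\rangle|\ge2u\big)-2\,\mathbb E\sup_{t\in E}\frac1{\sqrt N}\sum_i\varepsilon_i\langle X_i,t\rangle-ux .$$

Take $u=u_0/2$, $x=\beta_0\sqrt N/4$ and

$$E=\Big\{t:\ \|\langle X,t\rangle\|_{L_2}=1,\ \Psi(t)\le\frac{u_0\beta_0\sqrt N}{16R_N}\Big\}.$$

If $E$ is nonempty, the right-hand side is at least $u_0\beta_0\sqrt N/4$. By homogeneity, with probability at least $1-\exp(-\beta_0^2N/32)$, every $t$ satisfies

$$\|\langle X,t\rangle\|_{L_2}\le\frac1{u_0\beta_0}\max\Big(4\langle\hat\Sigma t,t\rangle^{1/2},\ \frac{16R_N\Psi(t)}{\sqrt N}\Big).$$

Taking $t=h$ proves the theorem. ■

### 5.3 Proof of Theorem C

Use the parameters (5.3) with $p=1$. They do not depend on the noise. Let

$$q_j=\sup\{x\ge0:P(|\zeta|\ge x)\ge4^{-j}\},$$

so that $P(|\zeta|\ge q_j)\ge4^{-j}$. If $P(|\zeta|>x)\ge1/N$, then $4^{-j}\le P(|\zeta|>x)\le4^{1-j}$ for some $1\le j\le L$, and $x\le q_j$ for that $j$. Therefore

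$$\|\zeta\|_{2,1;N}\le2\sum_{j=1}^L2^{-j}q_j .$$

The theorem follows from Proposition 4.4(1) and Proposition 4.5. ■

### 5.4 Proof of Theorem D

Put $D=(\log N)/q$. Taking $c$ small makes $D$, and hence $N$, larger than any prescribed absolute constant. Choose $p=1$, $r=\infty$ and

$$\mathcal J=\{j:N^{1-1/(2q)}\le4^j\le N\},\qquad m_j=\lceil N^{1/3}\rceil,\qquad w_j=\frac1{D\sqrt{\log N}} .$$

Then $|\mathcal J|\sim D$ and $w_j\ge m_j^{-1/2}$. Assumption 4.1 holds, since

$$\sum_jw_j\gamma(m_j)\lesssim\frac{|\mathcal J|}D,\qquad\sum_j4^{-j}w_j^{-4}\lesssim N^{-3/4}\log^6N,\qquad n\lesssim N^{1/3}\log N .$$

With $\zeta=\zeta_{\mathcal J}$, Propositions 4.4(1) and 4.5 give a problem that is hard at level $\sigma\sqrt D$.

It remains to check the moments. We have $\alpha_j\le N^{-1/3}$ and $b_j^2\le N^{1/(2q)}D^3q$. The function $s\mapsto(D^3q/s)^{s/2}$ increases on $(0,q]$. So, for $2\le s\le q$ and $D$ large,

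$$\alpha_jb_j^s\le N^{-1/12}(D^3q/s)^{s/2}s^{s/2}\le N^{-1/12}D^{3q/2}s^{s/2}\le s^{s/2}.$$

The last step uses $D^{3q/2}=N^{3\log D/(2D)}$. Thus, for even $s\le q$, every coordinate of $X$ has $s$-th moment at most $C^s\mathbb Eg^s$.

The coordinates are independent and symmetric. Expanding the power therefore gives $\mathbb E\langle X,t\rangle^s\le C^s\,\mathbb E\langle G,t\rangle^s$ for even $s\le q$. The other values of $s$ follow by rounding up to an even integer. ■
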